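\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}[propo]{Theorem}

\def\reals{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cP{{\cal P}}
\def\cF{{\cal F}}
\def\cL{{\cal L}}
\def\cQ{{\cal Q}}
\def\hM{\widehat{M}}
\def\eps{\epsilon}
\def\<{\langle}
\def\>{\rangle}
\def\Train{{\rm Train}}
\def\MSE{{\rm MSE}}
\newcommand{\wn}[1]{[\![#1]\!]}

\begin{document}

\title{Overfitting in Regularized Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimator that fits a matrix of rank at most $\rho$ to a random subset of the entries of a noisy $m\times n$ matrix, by least squares with a Frobenius penalty. We ask at which rank it reproduces the noise, and what this costs. We prove that, in the large system limit, a phase transition occurs exactly where the number of observations equals the number of parameters $\rho(m+n-\rho)$. With more observations, the training error is bounded away from zero. With fewer, it vanishes with the regularization, while the mean square error remains of the order of the noise variance, however weak the regularization is. This holds whenever the number of observations per row diverges. The proof is constructive. It also shows that, on the same side of the threshold, every real array of observations has an exact completion of rank at most $\rho$, computable in polynomial time. Earlier bounds required up to twice this rank.
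\end{abstract}

\section{Introduction}

Consider an $m\times n$ data matrix
\begin{equation}
N=M+W\, ,
\end{equation}
where the signal $M$ is deterministic and has rank $r$, and $W$ is noise. We assume that the variables $W_{ij}/\sigma$ are i.i.d., with a fixed law that has mean $0$, variance $1$ and a density bounded by $f_{\max}$. The noise level $\sigma>0$ may depend on $n$. Each position belongs to the observed set $E\subseteq[m]\times[n]$ with probability $p$, independently of everything else. We write $\cP_E(N)=N^E$ for the matrix obtained by setting the unobserved entries to zero.

To limit overfitting at high noise, Keshavan and Montanari \cite{KM} proposed to minimize
\begin{equation}
\cF_E(Z)\equiv\frac12\|\cP_E(N-Z)\|_F^2+\frac12\lambda\|Z\|_F^2\, ,\qquad {\rm rank}(Z)\le\rho\, .\label{eq:Cost}
\end{equation}
(They write $Z=XSY^T$ with orthonormal $X,Y$, so that $\|Z\|_F=\|S\|_F$.) They computed the error of a spectral initialization at bounded rank. The minimization itself was studied by simulations, in which training and test errors are plotted against $\rho$.

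These curves raise two questions. At which rank can the model fit the noise completely? Once it can, does the error of the estimate stay bounded as the regularization is removed?

Counting parameters suggests an answer to the first question, but does not prove it. The equations $\cP_E(Z)=N^E$ are quadratic in the factors of $Z$, and may have complex solutions but no real ones. Further, their real solutions may be too large to survive any penalty. We show that, for random $E$, neither obstruction moves the threshold.

\subsection{Algorithm and main results}

Throughout the paper, $\rho\le\min(m,n)$ and the limit $n\to\infty$ is taken with
\begin{equation}
\frac mn\to\alpha\in(0,\infty)\, ,\qquad pn\to\infty\, ,\qquad
\frac{pmn}{\rho(m+n-\rho)}\to\beta\in(0,\infty)\, .\label{eq:Limit}
\end{equation}
Thus $\beta$ is the number of observations per parameter, and $\rho$ is of order $pn$. This covers constant $p$, as well as arbitrarily slow growth of $pn$. `With high probability' (w.h.p.) means with probability tending to $1$. The letters $C,c$ denote positive numerical constants.

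We analyze (\ref{eq:Cost}) by constructing a low rank matrix of moderate norm that fits the noise. The idea is to hide a large low rank matrix in the unobserved entries. Near that matrix the model is close to linear, and almost all of its parameters remain usable.

\vspace{0.3cm}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc Overfit} ( set $E$, matrix $W^E$ )}\\
\hline
1:& Group rows and columns so that the diagonal blocks are unobserved;\\
2:& Fit every other block by truncated least squares in a random tangent space;\\
3:& Cancel the quadratic error by a sum over self-avoiding paths of blocks;\\
4:& Assemble the output according to Eq.~(\ref{eq:Z}).\\
\hline
\end{tabular}
\vspace{0.3cm}

We measure errors in units of the noise variance:
\[
\Train(Z)\equiv\frac{\|\cP_E(N-Z)\|_F^2}{\sigma^2pmn}\, ,\qquad
\MSE(Z)\equiv\frac{\|Z-M\|_F^2}{\sigma^2mn}\, .
\]
The two terms of (\ref{eq:Cost}) are comparable when $\lambda$ is of order $p$, so we set $\lambda=\ell p$. Our main result is the following.

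\begin{thm}\label{thm:Main}
Assume $r=o(\rho)$ and $\|M\|_F^2\le\sigma^2mn$.

$(a)$ If $\beta>1$ then, w.h.p., every matrix $Z$ of rank at most $\rho$ satisfies
\[
\Train(Z)\ge f_{\max}^{-2}\,e^{-C\beta/(\beta-1)}\, .
\]

$(b)$ If $\beta<1$ and $\ell>0$ is fixed then, w.h.p., every global minimizer $\hM$ of (\ref{eq:Cost}) satisfies
\[
\Train(\hM)\le\frac{C\,\ell}{(1-\beta)^4}\, ,\qquad \MSE(\hM)\le\frac{C}{(1-\beta)^4}\, .
\]
If in addition $\ell\le c(1-\beta)^4$, then $\MSE(\hM)\ge c\beta$.
\end{thm}

Letting $n\to\infty$ and then $\ell\to0$, the training error vanishes for $\beta<1$ and stays positive for $\beta>1$. The upper bound on the mean square error does not depend on $\ell$. Hence, throughout the overparametrized phase, fitting the noise costs a constant multiple of its variance. The core of the proof is the next statement, in which the norm bound does not depend on the accuracy $\eta$.

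\begin{thm}\label{thm:Noise}
Let $\beta<1$ and $\eta>0$. Then, w.h.p., there is a matrix $Z$ of rank at most $\rho$ with
\[
\|\cP_E(W-Z)\|_F^2\le\eta\,\sigma^2pmn\, ,\qquad \|Z\|_F^2\le\frac{C}{(1-\beta)^4}\,\sigma^2mn\, .
\]
For fixed $\eta$ and large $n$, {\sc Overfit} finds such a matrix in polynomial time, with probability at least $1/2$.
\end{thm}

If the norm is left free, the fit can be made exact and the data can be arbitrary.

\begin{thm}\label{thm:Exact}
Let $\beta<1$. Then, w.h.p., $E$ has the following property: for every $N\in\reals^{m\times n}$ there are $U\in\reals^{m\times\rho}$, $V\in\reals^{n\times\rho}$ with $\cP_E(UV^T)=N^E$. For rational data, a randomized algorithm computes such factors w.h.p., in time polynomial in the input size and in the number of bits of precision.
\end{thm}

For $\beta>1$ the data that can be fitted exactly have measure zero, so this threshold is sharp as well.

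Some questions remain open. We do not know whether the mean square error really diverges as $\beta\uparrow1$, or whether its bound survives when $\ell\to0$ before $n\to\infty$. Also, our algorithms fit the data, but we do not claim that they, or gradient descent, find the global minimizer of (\ref{eq:Cost}).

Section \ref{sec:Examples} gives examples. Theorems \ref{thm:Main} and \ref{thm:Noise} are proved in Section \ref{sec:Proof}, and Theorem \ref{thm:Exact} in Section \ref{sec:Exact}.

\subsection{Related work}

Recovery guarantees for matrix completion, from \cite{KMO,CP} to \cite{CCFMY,Hariri}, concern samples larger than the parameter count. The opposite regime is well understood for linear regression \cite{HMRT}, where the estimator is explicit. For nonlinear models, Montanari and Subag \cite{MS} study the existence and computation of approximate solutions for Gaussian systems of equations on the sphere.

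The closest work on completion is by Bernstein, Blekherman and Sinn \cite{BBS}. They show that the rank needed for real data can exceed the generic complex rank on an open set of data. They prove that twice the generic rank always suffices, and that this is sharp for worst-case data on a triangular pattern. They also give a bound in terms of the cores of $E$. For sparse square random patterns, each of these bounds is at least twice the threshold found here, to leading order. Neither controls the norm.

The same factor two appears for tensor rank \cite{BT} and for neural networks \cite{MT}. It comes from subtracting two copies of a model, so as to obtain a zero of the model with surjective differential. Buczy\'nski and Micha{\l}ek \cite{BM} recently removed the factor for fully observed three-way tensors, by using more economical decompositions of zero. Section \ref{sec:Exact} uses this principle, with a zero supplied by the missing entries. Linearization at a large point with zero output is also familiar from lazy training \cite{COB}. That alone does not give Theorem \ref{thm:Noise}: at bounded norm the quadratic term is of the same order as the data, and has to be solved for.

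The limit law in Lemma \ref{lemma:Gap} is due to Wachter \cite{Wachter}. It was established for random restrictions of other projections in \cite{Farrell,Kunisky}. Our two lower bounds adapt standard arguments, based on sign patterns \cite{SAJ} and on Grothendieck's inequality \cite{SS}.

\section{Examples}\label{sec:Examples}

For $m=n$, the transition $\beta=1$ is located at the rank
\[
\rho_*=n\big(1-\sqrt{1-p}\big)\, .
\]
The elementary way to fit the data is to fix one factor at random and solve for the other one row by row. This needs rank about $pn$. The table evaluates these formulas at the sampling rates of \cite{KM} and in the sparse limit.

\begin{center}
\begin{tabular}{cccc}
\hline
$p$ & row by row & $2\rho_*$ & $\rho_*$\\
\hline
$0.5$ & $0.500\,n$ & $0.586\,n$ & $0.293\,n$\\
$0.2$ & $0.200\,n$ & $0.211\,n$ & $0.106\,n$\\
$o(1)$ & $pn$ & $pn$ & $pn/2$\\
\hline
\end{tabular}
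\end{center}

In the theorem of \cite{KM}, $p$ and $r$ are constant, $M$ has bounded entries, and the noise variance is of order $n$. Our assumptions on $M$ then hold. For $\beta<1$ and small $\ell$, the squared error per entry of $\hM$ is therefore of order exactly $n$.

The threshold is the same if the penalty is replaced by $\ell\sigma\sqrt{pn}\,\|Z\|_*$, where $\|\cdot\|_*$ is the nuclear norm. This amounts to a ridge penalty on both factors. Indeed, part $(a)$ does not involve the penalty. For $\beta<1$, Theorem \ref{thm:Noise} and the inequality $\|Z\|_*\le\sqrt\rho\,\|Z\|_F$ give a training error $O(\ell)$.

\section{Proof of Theorems \ref{thm:Main} and \ref{thm:Noise}}\label{sec:Proof}

By scaling we take $\sigma=1$. The proof has three steps: $(i)$ Find a block structure on which the linearized problem is well conditioned, apart from a small fraction of directions; $(ii)$ Solve the nonlinear problem by an expansion in the noise; $(iii)$ Prove the lower bounds. The first two steps are connected by the following identity.

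\begin{propo}\label{propo:Rank}
Let $t\neq0$, and let $X,A_{uv}\in\reals^{a\times g}$ and $Y,B_{uv}\in\reals^{b\times g}$ for $u,v\in[s]$. The matrix with blocks
\begin{equation}
Z_{uv}=t^{-1}1_{u=v}XY^T+\big(A_{uv}Y^T+XB_{uv}^T\big)+t\sum_{w=1}^sA_{uw}B_{wv}^T\label{eq:Z}
\end{equation}
has rank at most $sg$.
\end{propo}
\begin{IEEEproof}
We have $Z_{uv}=\sum_w(t^{-1}1_{u=w}X+A_{uw})(1_{v=w}Y+tB_{wv})^T$.
\end{IEEEproof}

\subsection{The effect of missing entries}

We first consider a single block. Let $a,b\ge g$, and let $X\in\reals^{a\times g}$, $Y\in\reals^{b\times g}$ be independent, uniformly random matrices with orthonormal columns. The orthogonal projection of $\reals^{a\times b}$ onto $T=\{AY^T+XB^T\}$ is
\[
\Pi\omega=\omega-(I-XX^T)\,\omega\,(I-YY^T)\, .
\]
Set
\[
\tau\equiv\frac{\dim T}{ab}=1-\Big(1-\frac ga\Big)\Big(1-\frac gb\Big)\ge\frac{g}{\min(a,b)}\, ,\qquad K\equiv\Pi/\tau\, .
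\]
We view $K$ as a matrix indexed by the positions $e\in[a]\times[b]$, which we identify with basis vectors. For a set $F$ of positions, $K_F$ is the corresponding principal submatrix. Vectors and operators on $\reals^F$ are extended by zero.

\begin{lemma}\label{lemma:Gap}
Let $\bar\beta\in(0,1)$ and $\delta=(1-\bar\beta)^2/6$, and let $\nu(F)$ be the number of eigenvalues of $K_F$ in $[0,\delta]$. For every $\eps>0$ there is $g_0$ with the following property. If $a,b\ge g\ge g_0$, and $F$ contains each position independently with probability $p\le\bar\beta\tau$, then $\E\,\nu(F)\le\eps\,pab$.
\end{lemma}
\begin{IEEEproof}
Let $\mu$ be the expected counting measure of the eigenvalues of $K_F$, divided by $pab$. By symmetry $\E K_{ee}=1$, so $\mu$ is a probability measure with mean $1$. By compactness, it suffices to consider a sequence with $g\to\infty$, $p\to p_0$, $p/\tau\to\beta_0$ and $\mu\Rightarrow\mu_0$, and to show that $\mu_0([0,\delta])=0$. Notice that $p_0\le\beta_0\le\bar\beta$.

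Fix $z>0$, on which implicit constants may depend. Define
\[
G=G(F)=(K_F+z)^{-1}\, ,\qquad\gamma_e=G_{ee}(F\cup\{e\})\, .
\]
Then $z\le1/\gamma_e\le z+K_{ee}$. The diagonal entries of $XX^T$ and $YY^T$ have fourth moments $O((g/a)^4)$ and $O((g/b)^4)$, whence $\E K_{ee}^4=O(1)$. Since $\gamma_e$ is independent of the event $e\in F$, and its law does not depend on $e$,
\[
\E\gamma_e=\int(x+z)^{-1}\mu({\rm d}x)\;\longrightarrow\; h(z)\equiv\int(x+z)^{-1}\mu_0({\rm d}x)>0\, .
\]

We first show that $\gamma_e$ concentrates. Fix $F$. For $f\in F$ we have $\|Gf\|\le1/z$ and $\|\Pi Gf\|^2=\tau(GK_FG)_{ff}\le\tau/z$. Rotate $X$ with a skew-symmetric generator $\Xi$, which acts on $\reals^{a\times b}$ by left multiplication. The resulting derivative of $G_{ef}$ has absolute value
\[
\tau^{-1}\big|\<Ge,(\Xi\Pi-\Pi\Xi)Gf\>\big|\le2\tau^{-1/2}z^{-3/2}\|\Xi\|_F\, .
\]
The same holds for rotations of $Y$. A $1$-Lipschitz function on $SO(a)$ has variance $O(1/a)$ \cite[Section 4.4]{AGZ}. Since $\tau\min(a,b)\ge g$, we get ${\rm Var}_{X,Y}(G_{ef})=O(1/g)$.

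If $e\ne f$, these positions differ in their row or in their column. Changing the sign of one row of $X$, or of $Y$, then changes the sign of $G_{ef}$. Therefore $\E_{X,Y}G_{ef}=0$, and
\begin{equation}
\E_{X,Y}G_{ef}^2=O(1/g)\, ,\qquad e\ne f\, .\label{eq:Off}
\end{equation}

Now take $G=G(F\cup\{e\})$. Deleting $f\in F\setminus\{e\}$ changes $\E_{X,Y}\gamma_e$ by $\Delta_f=\E_{X,Y}[G_{ef}^2/G_{ff}]$ in absolute value. Using Cauchy--Schwarz twice, $|G_{ef}|\le1/z$ and (\ref{eq:Off}), we obtain
\[
\Delta_f^2\le\E_{X,Y}[G_{ef}^2]\;\E_{X,Y}[G_{ef}^2(z+K_{ff})^2]\le O(g^{-1/2})\,\E_{X,Y}[G_{ef}^2]\, .
\]
Since $\sum_fG_{ef}^2\le z^{-2}$, the Efron--Stein inequality gives
\[
{\rm Var}_F(\E_{X,Y}\gamma_e)\le\E\sum_{f\in F\setminus\{e\}}\Delta_f^2=O(g^{-1/2})\, .
\]
Hence $\gamma_e\to h$ in probability, and $\E[1/\gamma_e]\to1/h$ by uniform integrability.

We next compute $h$. Let $\varphi_e=\tau^{-1/2}\Pi e$, so that $\sum_e\varphi_e\varphi_e^T=\tau^{-1}I$ on $T$. Consider the operator $H=z(z+\sum_{f\in F}\varphi_f\varphi_f^T)^{-1}$ on $T$. The Woodbury and Schur complement formulas give
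\[
\<\varphi_e,H\varphi_e\>=\begin{cases}1/\gamma_e-z & \text{if } e\notin F,\\ z(1-z\gamma_e)&\text{if } e\in F,\end{cases}
\qquad {\rm Tr}\,H=\tau ab-\sum_{e\in F}(1-z\gamma_e)\, .
\]
Take expectations in $\sum_e\<\varphi_e,H\varphi_e\>={\rm Tr}\,H/\tau$, divide by $ab$ and pass to the limit:
\[
(1-p_0)(1/h-z)+p_0z(1-zh)=1-\beta_0(1-zh)\, .
\]
With $\psi=1-\beta_0+(1-2p_0)z$, this reads $z(p_0z+\beta_0)h^2+\psi h=1-p_0$. For small $z>0$ the only positive solution is
\[
h(z)=\frac{2(1-p_0)}{\psi+\sqrt{(1-\beta_0)^2+2(1+\beta_0-2p_0)z+z^2}}\, .
\]
For complex $|z|<(1-\beta_0)^2/5$, both $\psi$ and the radicand have positive real part. Thus $h$ extends analytically to this disc, and is real on the real axis. By Stieltjes inversion, $\mu_0$ has no mass in $[0,(1-\beta_0)^2/5)$, which contains $[0,\delta]$.
\end{IEEEproof}

We return to the whole matrix, with $\beta<1$. From now on $\bar\beta=(1+\beta)/2$, so that $\delta=(1-\beta)^2/24$. A \emph{grid} consists of disjoint sets of rows $I_1,\dots,I_s$ of size $a$ and disjoint sets of columns $J_1,\dots,J_s$ of size $b$. We identify $I_u\times J_v$ with $[a]\times[b]$ in increasing order. We write $E_{uv}=E\cap(I_u\times J_v)$, and $E_{\rm out}$ for the part of $E$ outside all blocks. The \emph{defect} of the grid is
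\[
\Theta\equiv|E_{\rm out}|+\sum_{u,v}\nu(E_{uv})\, .
\]

\begin{lemma}\label{lemma:Grid}
Let $\beta<1$ and $\eta\in(0,1)$. There are a constant $g$ and deterministic $s,a,b$, with $s\to\infty$, $sg\le\rho$ and $p\le\tau$, such that w.h.p.\ a greedy algorithm finds a grid with
\[
E_{uu}=\emptyset\;\;\text{for all }u\, ,\qquad\E_{X,Y}\Theta\le\eta\,pmn\, .
\]
\end{lemma}
\begin{IEEEproof}
Let $\eps=\eta/6$ and $g\ge\max(g_0,2/\eps)$. Set
\[
s_0=\lfloor\rho/g\rfloor\, ,\quad a=\lfloor m/s_0\rfloor\, ,\quad b=\lfloor n/s_0\rfloor\, ,\quad s=\lfloor(1-\eps)s_0\rfloor\, .
\]
Then $a,b\ge g$. For large $n$, the fractions $sa/m$ and $sb/n$ lie in $[1-2\eps,1-\eps]$. Since $gs_0/\rho\to1$, we have $\tau\ge(1-o(1))\rho(m+n-\rho)/(mn)$, and hence $p\le\bar\beta\tau$. In particular $p\le\bar\beta$ and $pb\le g(1+b/a)=O(1)$. It follows that $(1-p)^b$ is bounded away from zero.

Fix the sets $J_u$ in advance. For $u=1,\dots,s$, let $I_u$ consist of the first $a$ unused rows that have no observed entry in $J_u$. At step $u$, at least $\eps m$ rows are unused, and the columns in $J_u$ have not been examined. Since $a=o(m)$, the step fails with probability $e^{-\Omega(n)}$.

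The resulting grid depends on $E$, so we bound the defect of all grids with these $J_u$ at once. For a fixed grid, $\E_{X,Y}\Theta$ is a function of $E$ with mean at most $4\eps pmn+\eps pmn$, by Lemma \ref{lemma:Gap}. By interlacing, it changes by at most one when a position is added to $E$. Such a function exceeds its mean by $x$ with probability at most $\exp\{-x^2/(2pmn+2x/3)\}$ \cite{McDiarmid}. Take $x=\eps pmn$. As $s=O(pn)$ and $pn\to\infty$, the number of grids is at most $(s+1)^m=e^{o(pmn)}$. A union bound finishes the proof.
\end{IEEEproof}

\subsection{The effect of noise}

In the next lemma $E$, the grid, $X$ and $Y$ are fixed, and expectations are over the noise only. The noise law is bounded here, and need not have a density.

\begin{lemma}\label{lemma:Paths}
Let $g,s,a,b$ be as in Lemma \ref{lemma:Grid}. Assume that all $E_{uu}$ are empty and that $|E|\le2pmn$. Let $W$ have i.i.d.\ entries with a fixed bounded law, of mean $0$ and variance at most $1$. For every fixed $k_0\ge1$, one can compute from $W^E$, in polynomial time, a matrix $Z$ of rank at most $sg$ such that, for large $n$,
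\[
\E\|\cP_E(W-Z)\|_F^2\le4\Theta+\big(4^{2-k_0}+o(1)\big)|E|\, ,\qquad\E\|Z\|_F^2\le C\delta^{-2}mn\, .
\]
The bounds are uniform in $E$, the grid, $X$ and $Y$.
\end{lemma}
\begin{IEEEproof}
We begin with the linear problem in a block $u\ne v$. Let $\cP_{uv}$ be the coordinate projection onto $E_{uv}$. Let $\Gamma_{uv}$ be the spectral projection of $K_{E_{uv}}$ for $[0,\delta]$, and let $K_{uv}^\dagger$ invert $K_{E_{uv}}$ on the remaining eigenspaces. The map $\cL_{uv}=KK_{uv}^\dagger$ takes values in $T$. Since $K^2=K/\tau$, it satisfies
\begin{equation}
\cP_{uv}\cL_{uv}R=(\cP_{uv}-\Gamma_{uv})R\, ,\qquad\|\cL_{uv}R\|_F^2\le\Lambda\|\cP_{uv}R\|_F^2\, ,\qquad\Lambda\equiv\frac1{\tau\delta}\, .\label{eq:Solver}
\end{equation}
We write $\cL_{uv}R=AY^T+XB^T$, with
\begin{equation}
A=(\cL_{uv}R)\,Y\, ,\qquad B=(I-YY^T)(\cL_{uv}R)^TX\, .\label{eq:AB}
\end{equation}
Both are linear functions of $\cP_{uv}R$, with operator norm at most $\sqrt\Lambda$.

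For a random matrix $R$, define the norm
\[
\wn{R}\equiv\sup_{\|\omega\|_F\le1}\big(\E\<\omega,R\>^2\big)^{1/2}\, ,
\]
where $\<\omega,R\>={\rm Tr}(\omega R^T)$. Then $\wn{W_{uv}}\le1$, and (\ref{eq:AB}) gives $\wn A,\wn B\le\sqrt\Lambda\,\wn R$. If $A\in\reals^{a\times g}$ and $B\in\reals^{b\times g}$ are independent, then
\[
\E\<\omega,AB^T\>^2\le\wn A^2\,\E\|\omega B\|_F^2\le g\,\wn A^2\wn B^2\|\omega\|_F^2\, ,
\]
that is,
\begin{equation}
\wn{AB^T}\le\sqrt g\,\wn A\,\wn B\, .\label{eq:Product}
\end{equation}

We now define $Z$. Set $t=1/(8\Lambda\sqrt{sg})$. A \emph{path} of length $k\ge1$ is a sequence $\pi=(w_0,\dots,w_k)$ of distinct elements of $[s]$. We attach matrices $R_\pi,A_\pi,B_\pi$ to each path, by recursion on its length. For $k=1$ let $R_\pi=W_{w_0w_1}$. For $k\ge2$ let
\begin{equation}
R_\pi=-t\sum_{j=1}^{k-1}A_{(w_0,\dots,w_j)}B_{(w_j,\dots,w_k)}^T\, .\label{eq:Recursion}
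\end{equation}
In both cases $A_\pi,B_\pi$ are obtained from $R_\pi$ by (\ref{eq:AB}), with $(u,v)=(w_0,w_k)$. For $u\ne v$, let $R_{uv},A_{uv},B_{uv}$ be the sums of $R_\pi,A_\pi,B_\pi$ over all paths from $u$ to $v$ of length at most $k_0$. Put $A_{uu}=0$ and $B_{uu}=0$. Define $Z$ by (\ref{eq:Z}) on the grid, and by zero elsewhere. There are polynomially many paths, only observed entries are used, and the rank is at most $sg$ by Proposition \ref{propo:Rank}.

The matrix $R_\pi$ is linear in each of the blocks $W_{w_{i-1}w_i}$ along $\pi$, and depends on no other block. In particular, the two factors in each term of (\ref{eq:Recursion}) are independent. Let $c_1=1$ and $c_k=\sum_{j=1}^{k-1}c_jc_{k-j}\le4^{k-1}$ be the Catalan numbers. Since $t\sqrt g\,\Lambda=1/(8\sqrt s)$, induction with (\ref{eq:Product}) gives
\begin{equation}
\wn{R_\pi}\le c_k(8\sqrt s)^{1-k}\, ,\qquad
t\sqrt g\,\wn{A_{\pi'}}\wn{B_{\pi''}}\le c_jc_{k-j}(8\sqrt s)^{1-k}\, ,\label{eq:PathBound}
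\end{equation}
for any paths $\pi,\pi',\pi''$ of lengths $k$, $j$, $k-j$.

Distinct paths have different sets of directed edges, so their contributions are uncorrelated. There are at most $s^{k-1}$ paths of length $k$ from $u$ to $v$, and each has $\wn{R_\pi}^2\le(4s)^{1-k}$. Therefore
\begin{equation}
\wn{R_{uv}}^2\le\sum_{k\ge1}4^{1-k}\le2\, .\label{eq:RBound}
\end{equation}

Consider the quadratic term $S_{uv}=t\sum_wA_{uw}B_{wv}^T$. It is a sum of terms $tA_{\pi'}B_{\pi''}^T$, where $\pi'$ followed by $\pi''$ is a walk from $u$ to $v$. Let $u\neq v$. By (\ref{eq:Recursion}), the walks that are paths of length at most $k_0$ contribute $W_{uv}-R_{uv}$. Hence
\begin{equation}
S_{uv}=W_{uv}-R_{uv}+S'_{uv}+S''_{uv}\, ,\label{eq:S}
\end{equation}
where $S'_{uv}$ collects the longer paths, and $S''_{uv}$ the walks that repeat a vertex. The argument for (\ref{eq:RBound}) gives $\wn{S'_{uv}}^2\le\sum_{k>k_0}4^{1-k}\le4^{1-k_0}$.

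We bound $S''_{uv}$ entry by entry, together with $S_{uu}$, in which every walk repeats a vertex. Implicit constants may now depend on $g$, $k_0$ and the noise law, but not on $a$ or $b$. Fix the lengths $j$ and $k-j$ of $\pi'$ and $\pi''$; there are $k_0^2$ choices. The entries of $A_{\pi'}$ and $B_{\pi''}$ are multilinear polynomials of degree at most $k_0$ in the entries of $W$. By hypercontractivity \cite{MOO}, their $L^4$ norms are at most a constant times their $L^2$ norms. By H\"older's inequality and (\ref{eq:PathBound}), every entry of $tA_{\pi'}B_{\pi''}^T$ has second moment $O(s^{1-k})$, whether or not the factors are independent.

The product of the entries associated with two walks has mean zero if some directed edge occurs exactly once in the two walks together. Otherwise, their union has at most $k$ distinct directed edges. It is connected and contains a directed cycle, so it has at most $k$ vertices. The number of such pairs of walks is $O(s^{k-2})$ if $u\neq v$, and $O(s^{k-1})$ if $u=v$. We conclude that the entries of $S''_{uv}$ have second moment $O(1/s)$, and those of $S_{uu}$ have second moment $O(1)$.

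Combining (\ref{eq:Z}), (\ref{eq:Solver}) and (\ref{eq:S}), we get, for $u\ne v$,
\[
\cP_{uv}(Z_{uv}-W_{uv})=-\Gamma_{uv}R_{uv}+\cP_{uv}(S'_{uv}+S''_{uv})\, .
\]
By (\ref{eq:RBound}), $\E\|\Gamma_{uv}R_{uv}\|_F^2\le2\nu(E_{uv})$. The diagonal blocks are unobserved, and the entries outside the grid contribute at most $|E_{\rm out}|$. This proves the first bound.

For the second bound, we treat the three terms of (\ref{eq:Z}) separately. Since $sg/\tau\le\min(m,n)$, the first has squared norm
\[
sg/t^2=64\,\delta^{-2}(sg/\tau)^2\le64\,\delta^{-2}mn\, .
\]
The second has expected squared norm at most $2\Lambda|E|\le4\delta^{-1}mn$, by (\ref{eq:Solver}), (\ref{eq:RBound}) and $p\le\tau$. In the third, the off-diagonal blocks contribute at most $(C+o(1))mn$ by (\ref{eq:S}), and the diagonal blocks contribute $O(mn/s)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:Noise}]
We may assume $\eta<1$. Let $\eps=\eta/100$. Let $W'_{ij}$ be $W_{ij}1_{|W_{ij}|\le L}$ minus its mean, with $L$ so large that $\E(W_{ij}-W'_{ij})^2\le\eps$. By the law of large numbers, $\|\cP_E(W-W')\|_F^2\le2\eps pmn$ w.h.p.

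Condition on a set $E$ with $|E|\le 2pmn$ for which Lemma \ref{lemma:Grid} holds with $\eps$ in place of $\eta$. Draw $X,Y$ at random, and apply Lemma \ref{lemma:Paths} to $W'$ with $k_0$ large. This gives $\E\|\cP_E(W'-Z)\|_F^2\le5\eps pmn$. By Markov's inequality, with probability at least $3/4$,
\[
\|\cP_E(W'-Z)\|_F^2\le40\,\eps pmn\, ,\qquad\|Z\|_F^2\le8C\delta^{-2}mn\, .
\]
Since $\delta=(1-\beta)^2/24$, this proves the claim about the algorithm.

To obtain existence w.h.p., let $\Psi(W')$ be the minimum of $\|\cP_E(W'-Z)\|_F^2$ over all $Z$ of rank at most $\rho$ that obey this norm bound. Let $Z^*$ be a minimizer. Taking $Z=0$ shows that $\Psi=O(|E|)$. Resampling $W'_e$ increases $\Psi$ by at most $O(1+|W'_e-Z^*_e|)$. The one-sided form of the Efron--Stein inequality thus gives ${\rm Var}(\Psi)=O(|E|)$. Since $\Psi\le40\eps pmn$ with probability at least $3/4$, we have $\Psi\le41\eps pmn$ w.h.p. The triangle inequality concludes the proof.
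\end{IEEEproof}

\subsection{Lower bounds}

\begin{lemma}\label{lemma:Count}
Part $(a)$ of Theorem \ref{thm:Main} holds for every deterministic $M$.
\end{lemma}
\begin{IEEEproof}
Let $D=\rho(m+n-\rho)$ and $\gamma=(1-1/\beta)/3$. Condition on $E$. W.h.p., $m\le|E|$ and $D\le(1-2\gamma)|E|$. Let $L=\lceil1200^{1/\gamma}\rceil$, and let $x_1<\dots<x_{L-1}$ divide the line into intervals of equal probability under the noise law. These points are at least $\theta=1/(f_{\max}L)$ apart. Let $Q(x)$ be the number of them that are at most $x$. The variables $Q(W_e)$ are independent and uniform on $L$ values.

A matrix of rank at most $\rho$ can be written as $Z=UV^T$, where some $\rho$ rows of $U$ form an identity matrix. There are at most $2^m$ choices of these rows. For each choice, the entries of $Z$ are polynomials of degree at most two in $D$ variables. By Warren's theorem \cite{Warren,Alon}, $k\ge D$ such polynomials have at most $(16ek/D)^D$ sign patterns, zeros included. Apply this to the polynomials $Z_e-M_e-x_j$. The number of possible vectors $(Q(Z_e-M_e))_{e\in E}$ is at most
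\[
2^m(16eL|E|/D)^D\le100^{|E|}L^D\, .
\]

Suppose that $\|\cP_E(N-Z)\|_F^2<\gamma\theta^2|E|$. Then $|Q(W_e)-Q(Z_e-M_e)|\le1$ for at least $(1-\gamma)|E|$ positions. For a fixed vector, this has probability at most $2^{|E|}(3/L)^{(1-\gamma)|E|}$. The probability that such a $Z$ exists is therefore at most $(600L^{-\gamma})^{|E|}\le2^{-|E|}$. Hence w.h.p.\ $\Train(Z)\ge\gamma\theta^2/2$ for all $Z$ of rank at most $\rho$, which is the claim.
\end{IEEEproof}

\begin{lemma}\label{lemma:Price}
W.h.p., every $Z$ of rank at most $2\rho$ with $\|\cP_E(W-Z)\|_F^2\le pmn/100$ satisfies $\|Z\|_F^2\ge c\beta\,mn$.
\end{lemma}
\begin{IEEEproof}
Truncate as above, with $\E(W_{ij}-W'_{ij})^2\le10^{-3}$, and put $\omega=\cP_E(W')$. W.h.p., every such $Z$ has $\|\omega-\cP_E(Z)\|_F\le0.14\sqrt{pmn}$. Since $pmn\gg m+n$, Bernstein's inequality and a union bound show that, w.h.p.,
\[
\max_{x\in\{\pm1\}^m,\;y\in\{\pm1\}^n}x^T\omega y\le3\sqrt{pmn(m+n)}\, ,\qquad
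\min_{|I|\ge m/2,\;|J|\ge n/2}\;\sum_{I\times J}\omega_{ij}^2\ge\frac{pmn}5\, .
\]
Write $Z=UV^T$ with $\|U\|_F^2=\|V\|_F^2=\|Z\|_*$. Let $I$ index the rows of $U$ with squared norm at most $2\|Z\|_*/m$, and $J$ the rows of $V$ with squared norm at most $2\|Z\|_*/n$. Then $|I|\ge m/2$ and $|J|\ge n/2$, and
\[
\frac{pmn}8\le\sum_{I\times J}\omega_{ij}Z_{ij}\le12\sqrt{p(m+n)}\,\|Z\|_*\, .
\]
The left inequality follows from Cauchy--Schwarz. The right one is Grothendieck's inequality: replacing the signs $x_i,y_j$ by vectors in the unit ball increases the above maximum by a factor at most $2$. The claim follows from $\|Z\|_*\le\sqrt{2\rho}\,\|Z\|_F$ and $m+n\le2(m+n-\rho)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:Main}]
Part $(a)$ is Lemma \ref{lemma:Count}. For part $(b)$, notice that replacing $\rho$ by $\rho-r$ does not change $\beta$. Let $Z$ be given by Theorem \ref{thm:Noise}, with rank $\rho-r$ and $\eta=\ell$. Then $M+Z$ is feasible in (\ref{eq:Cost}), whence
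\[
\|\cP_E(N-\hM)\|_F^2+\ell p\|\hM\|_F^2\le\ell pmn+\ell p\|M+Z\|_F^2\le\frac{C\,\ell pmn}{(1-\beta)^4}\, .
\]
Together with $\|M\|_F^2\le mn$, this gives both upper bounds. If $\ell\le c(1-\beta)^4$, then $\Train(\hM)\le1/100$, and Lemma \ref{lemma:Price} applies to $\hM-M$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:Exact}}\label{sec:Exact}

For an exact fit, the defect of the grid has to be removed entirely. The next lemma does so with a small additional rank.

\begin{lemma}\label{lemma:Repair}
Let $k=\lfloor\zeta\rho\rfloor$, with $\zeta\in(0,1)$ fixed. W.h.p., the following holds for every subspace $\Omega\subseteq\reals^E$ with $\dim\Omega\le k^2/(4p)$. There are $U_1\in\reals^{m\times k}$ and $V_1\in\reals^{n\times k}$ such that $\omega\mapsto(U_1^T\omega,\omega V_1)$ is injective on $\Omega$.
\end{lemma}
\begin{IEEEproof}
View $E$ as a bipartite graph. The probability that some $v\le k/(2p)$ vertices span at least $kv/2$ edges is at most
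\[
\sum_{1\le v\le k/(2p)}\Big\{\frac{e(m+n)}v\Big(\frac{epv}{2k}\Big)^{k/2}\Big\}^v
\le\sum_{v\ge1}\Big\{\frac{e^2p(m+n)}{2k}\Big(\frac e4\Big)^{k/2-1}\Big\}^v=o(1)\, .
\]
Outside this event, every nonempty set of at most $k^2/(4p)$ edges has a vertex of degree between $1$ and $k$. Take $U_*\in\reals^{m\times k}$ and $V_*\in\reals^{n\times k}$ in which any $k$ rows are linearly independent. By looking at such a vertex in the support of $\omega$, we see that
\begin{equation}
\omega\mapsto(U_*^T\omega,\omega V_*)\label{eq:Inj}
\end{equation}
is injective on $\reals^F$, for every $F\subseteq E$ with $|F|\le k^2/(4p)$.

We reduce a general $\Omega$ to this case by scaling rows and columns. Let $D_x={\rm diag}(x^{ni})_{i\le m}$ and $D'_x={\rm diag}(x^j)_{j\le n}$. The map $\omega\mapsto D_x\omega D'_x$ multiplies the entry $(i,j)$ by $x^{ni+j}$, and these exponents are distinct. By Gaussian elimination, $\Omega$ has a basis whose nonzero entries of lowest exponent are at distinct positions. Let $F\subseteq E$ be the set of these positions, so that $|F|=\dim\Omega$. Rescaling the basis vectors shows that $D_x\Omega D'_x\to\reals^F$ as $x\to0$. Injectivity is an open condition, so (\ref{eq:Inj}) is injective on $D_x\Omega D'_x$ for some $x>0$. We take $U_1=D_xU_*$ and $V_1=D'_xV_*$.
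\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:Exact}]
Passing to subsequences, we may assume that $\rho/n$ converges. Let $\zeta=(1-\beta)/4$ and $k=\lfloor\zeta\rho\rfloor$. The rank $\rho-2k$ satisfies (\ref{eq:Limit}), with a limit at most $\beta/(1-2\zeta)<1$. Since $k$ is of order $pn$, we can fix $\eta>0$ with $\eta pmn\le k^2/(4p)$. Apply Lemma \ref{lemma:Grid} with this rank and this $\eta$, and choose $X,Y$ for which $\Theta\le\eta pmn$.

Let $U_0\in\reals^{m\times sg}$ and $V_0\in\reals^{n\times sg}$ be block diagonal, with blocks $X$ and $Y$ on the grid and zero rows elsewhere. Then $\cP_E(U_0V_0^T)=0$. The image of $(A,B)\mapsto\cP_E(AV_0^T+U_0B^T)$ contains $\cP_{uv}T$ for every block. The codimension of $\cP_{uv}T$ in $\reals^{E_{uv}}$ is the nullity of $K_{E_{uv}}$, which is at most $\nu(E_{uv})$. Hence the orthogonal complement $\Omega$ of the image has dimension at most $\Theta$.

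Take $U_1,V_1$ from Lemma \ref{lemma:Repair}, and set
\[
U=[\,U_0,\;U_1,\;0\,]\, ,\qquad V=[\,V_0,\;0,\;V_1\,]\, .
\]
These matrices have $sg+2k\le\rho$ columns, and $\cP_E(UV^T)=0$. For $\theta=(A,B)$ we have
\[
\cP_E\big((U+A)(V+B)^T\big)=J\theta+\cQ(\theta)\, ,\qquad J\theta=\cP_E(AV^T+UB^T)\, ,\qquad\cQ(\theta)=\cP_E(AB^T)\, .
\]
A vector $\omega\in\reals^E$ orthogonal to the image of $J$ lies in $\Omega$, and satisfies $U_1^T\omega=0$ and $\omega V_1=0$. It therefore vanishes, and $J$ is onto $\reals^E$.

Let $J^+=J^T(JJ^T)^{-1}$ and $\kappa\ge\|J^+\|_2$. We have $\|\cQ(\theta)-\cQ(\theta')\|\le(\|\theta\|+\|\theta'\|)\|\theta-\theta'\|$. For $y\in\reals^E$ with $\|y\|\le1/(8\kappa^2)$, the map
\begin{equation}
\theta\mapsto J^+\big(y-\cQ(\theta)\big)\label{eq:Iteration}
\end{equation}
sends the ball of radius $1/(4\kappa)$ to itself, with Lipschitz constant at most $1/2$. Its fixed point solves $J\theta+\cQ(\theta)=y$. Take $y=xN^E$ with $x>0$ small enough, and divide the left factor by $x$. This gives the exact completion, for every $N$.

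For the algorithm, notice that $\cP_E(UV^T)=0$ for all values of $X,Y,U_1,V_1$. We have shown that some maximal minor of $J$ is a nonzero polynomial in their entries, of degree at most $|E|$. Draw these entries independently and uniformly from $\{1,\dots,n|E|\}$. By the Schwartz--Zippel lemma, $J$ is onto with probability at least $1-1/n$. Then $J^+$, $\kappa$ and $x$ can be taken rational, of polynomial bit length. Each step of (\ref{eq:Iteration}) halves the distance to the fixed point, up to the rounding error. Polynomially many steps, at polynomial precision, thus give the required accuracy.
\end{IEEEproof}

\end{document}
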